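# Proposal-Steered Resampling and Inconsistent Learning in Normalizing Flow-based Differentiable Particle Filters

Claude

*Autonomous unpublished manuscript*

**Abstract**—Normalizing flow-based differentiable particle filters learn a state-space model together with a flexible proposal, and they resample by entropy-regularized optimal transport. Convergence results for these filters hold the proposal fixed. The proposal, however, is also the source marginal of the transport problem, so training it changes the resampler. In this paper we determine the effect of this interaction. A flow proposal can steer the resampled particles arbitrarily close to any distribution below the posterior in convex order, even when the regularization coefficient decays exponentially in the number of particles. On a fixed dataset, the optimized objective therefore converges to the logarithm of the value of a Bayesian persuasion problem, which exceeds the log-likelihood in every nontrivial case. Unlimited data do not remove the problem. In linear Gaussian models we identify exactly which wrong noise covariances become asymptotically optimal. In an identifiable model with stable noise we prove that the learned parameter converges to $\theta^*+1$, whereas with multinomial resampling it converges to the true value $\theta^*$.

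**Index Terms**—Sequential Monte Carlo, Differentiable Particle Filters, Normalizing Flows, Optimal Transport, Parameter Estimation.

## I. Introduction

A particle filter with unbiased resampling gives an unbiased estimate of the likelihood of a state-space model [1]. The expected logarithm of this estimate is then an evidence lower bound (ELBO) for every proposal. This is why the model and the proposal can be trained together [2]–[4]: optimizing the proposal can only move the objective toward the log-likelihood.

Standard resampling is not differentiable. Corenflos et al. [5] replaced it by the barycentric projection of an entropy-regularized optimal transport plan. Chen and Li [6] combined this resampler with normalizing flows in the normalizing flow-based differentiable particle filter (NF-DPF). Its proposal is a universal approximator, and its components have normalized densities, which permits likelihood-based training. Both works analyze a fixed bootstrap proposal, with $N\to\infty$ particles and regularization coefficient $\epsilon_N=o(1/\log N)$.

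In the NF-DPF the proposal has a second role, since the unweighted particles form the source marginal of the transport plan. This raises a question: *what does the objective converge to, and which model is learned, when a universal proposal is optimized along with the model?* Our contributions are as follows.

- We show that Gaussian mixture proposals can make the resampler approximate any mean-preserving contraction of the posterior. This holds for every schedule with $e^{-N}\le\epsilon_N\le1$.
- We find the exact limit of the optimized objective on a fixed dataset. The limit does not depend on the schedule, and it is strictly larger than the log-likelihood outside trivial cases.
- We prove that joint training can be statistically inconsistent for a well-specified, identifiable model, even with unlimited data, $N\to\infty$ and $\epsilon_N\to0$.

Section I-A reviews related work. Section II states the problem, and Section III gives the preliminaries. Section IV constructs the steering proposals, and Section V presents the general results. Section VI derives their consequences for parameter learning, and Section VII concludes. The proofs are in the appendices.

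### A. Related Work

Transport resampling is due to Reich [7], and its tendency to shrink the ensemble is well known [8]. It is unbiased only for affine test functions [5], so the resulting likelihood estimate is biased [9]. Cumlin and Chatterjee [10] note that their differentiable relaxation also loses the lower bound property. Andersson and Zhao [11] prove consistency of a diffusion-based resampler, and Finke et al. [12] analyze the bias of variational resampling. To our knowledge, no earlier work determines the effect of optimizing the proposal against the bias of a resampler. Our results are compatible with consistency for a fixed proposal. They show that the limit in $N$ and the supremum over proposals do not commute.

Nutz and Wiesel [13] introduced the martingale Schrödinger bridge. Backhoff et al. [14] represent it, under attainment conditions, as the barycentric projection of an entropic plan from a suitable base measure. Lemma A.2 is an elementary approximate version of their representation. Optimization over mean-preserving contractions is the standard form of Bayesian persuasion when payoffs depend on posterior means [15], [16].

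We also use the stability theorem of Ghosal, Nutz and Bernton [17], the closed form of entropic transport between Gaussians [18], and defensive mixture proposals [19]. The counting argument in Lemma D.1 is related to arguments for finite Gaussian mixtures in [20].

## II. Problem Statement

We consider a state-space model with states $x_t\in\mathbb R^d$ and Euclidean observations $y=y_{0:T}$, where $T\ge1$. It has initial density $\pi$, transition density $f(x'|x)$ and measurement density $g(y_t|x)$, which may depend on a parameter $\theta$. We write $g_t=g(y_t|\cdot)$. For a finite measure $\nu$, we write $\nu(\psi)=\int\psi\,d\nu$ and $\nu f=\int f(\cdot|x)\nu(dx)$.

Let $\hat p$ be the likelihood estimate of the filter with $N$ particles and proposal $q$. The objectives for a fixed record and for unlimited data are
$$
\ell_N(\theta,q;y)=\mathbb E[\log\hat p],\qquad L_N(\theta,q)=\mathbb E\,\ell_N(\theta,q;Y),\quad Y\sim p_{\theta^*}.
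$$
We set $L^*=\mathbb E\log p_{\theta^*}(Y)$.

A *flow proposal* has the form $x_t=F(\xi;y_t)$, where $\xi$ is standard Gaussian, $F$ is smooth, and $F(\cdot;y_t)$ is a diffeomorphism of $\mathbb R^d$. The same $F$ is used at all times. A *general proposal* is any family of positive densities $q_t(\cdot|x_{t-1},y_{0:t})$. Throughout, $\sup_q$ is taken over an arbitrary class of general proposals that contains the flow proposals. Our goal is to describe the optimized objectives and their maximizers as $N\to\infty$.

## III. Preliminaries

### A. Differentiable particle filters

At time $t$ the particles $x_t^1,\dots,x_t^N$ are drawn independently given the past. Their weights and the likelihood estimate are
$$
w_t^i=\frac{g_t(x_t^i)f(x_t^i|\tilde x_{t-1}^i)}{q_t(x_t^i|\tilde x_{t-1}^i,y_{0:t})},\qquad
\hat p_t=\frac1N\sum_iw_t^i,\qquad \hat p=\prod_{t=0}^T\hat p_t,
$$
where $f(\cdot|\tilde x_{-1}^i)$ means $\pi$. Let $\tilde w_t^i$ be the normalized weights.

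As in the analysis of [6], we resample at every step. For the cost $|x-x'|^2/2$, the regularized plan is $\Pi/N$, where
$$
\Pi_{ij}=a_ib_j\exp\big(\langle x_t^i,x_t^j\rangle/\epsilon_N\big),\qquad \sum_j\Pi_{ij}=1,\qquad \frac1N\sum_i\Pi_{ij}=\tilde w_t^j. \tag{1}
$$
The resampled particles are $\tilde x_t^i=\sum_j\Pi_{ij}x_t^j$. We write
$$
\beta_N^{(t)}=\sum_i\tilde w_t^i\delta_{x_t^i},\qquad \tilde\beta_N^{(t)}=\frac1N\sum_i\delta_{\tilde x_t^i}.
$$

### B. Convex order and Gibbs couplings

For finite measures with finite first moments, $\nu\le_{\rm cx}\gamma$ means that $\nu(\psi)\le\gamma(\psi)$ for all convex $\psi$. The two measures then have the same mass and mean. Jensen's inequality, applied to each row of $\Pi$, gives
$$
\tilde\beta_N^{(t)}\le_{\rm cx}\beta_N^{(t)}. \tag{2}
$$

The *Gibbs coupling* of probability measures $\mu$ and $\beta$ is the coupling whose density with respect to $\mu\otimes\beta$ has the form $a(z)b(x)e^{\langle z,x\rangle}$, with $a$ and $b$ positive. It exists and is unique (Appendix A). If $(Z,X)$ has this law and $X$ is integrable, we denote the law of $\mathbb E[X|Z]$ by $\mathcal B(\mu,\beta)$.

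## IV. Steering the Resampler with Flow Proposals

### A. Construction

Up to normalization, row $i$ of (1) depends on its source particle through $x_t^i/\epsilon_N$. A proposal concentrated at scale $\epsilon_N$ therefore cancels the small regularization coefficient. A vanishing fraction of widely spread particles is enough to keep the weighted approximation accurate.

Let $\mu=(\mu_0,\dots,\mu_T)$ be probability measures with finite eighth moments, and let $\delta=N^{-1/2}$. For independent $Z\sim\mu_t$ and $\xi\sim\mathcal N(0,I)$, the *steering proposal* draws
$$
x_t=\begin{cases}\xi&\text{with probability }\delta\quad\text{(broad component)},\\ \epsilon_N(Z+\xi/N)&\text{otherwise}\quad\text{(narrow component)}.\end{cases}\tag{3}
$$
Its limit will be described by the probability measures $\beta_t$ and constants $c_t$ defined by
$$
c_0\beta_0=g_0\pi,\qquad c_{t+1}\beta_{t+1}=g_{t+1}\cdot\mathcal B(\mu_t,\beta_t)f,\qquad p^\mu(y)=\prod_{t=0}^Tc_t. \tag{4}
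$$

### B. Realization as a flow

Suppose that a positive density $q(x|y)$ is smooth and that its marginals can be differentiated under the integral sign to all orders. Its successive conditional quantile functions then define a smooth triangular flow from the standard Gaussian [21]. This applies to finite Gaussian mixtures whose weights are smooth in $y$. The law (3) is a finite Gaussian mixture whenever $\mu_t$ is Gaussian or finitely supported.

## V. Theoretical Analysis

We use the following assumptions. The first is in force throughout the paper.

**Assumption V.1.** The regularization coefficient satisfies $e^{-N}\le\epsilon_N\le1$.

**Assumption V.2.** The densities $\pi$, $f$ and $g$ are continuous and bounded. The logarithm of each is bounded below by $-C(1+|\cdot|^2)$, where $|\cdot|$ is the norm of all its arguments. Moreover, $\pi(e^{\lambda_0|x|^2})<\infty$ for some $\lambda_0>0$, and for every $\lambda>0$ there are $\lambda',C>0$ with
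$$
\int e^{\lambda'|x'|^2}f(x'|x)\,dx'\le Ce^{\lambda|x|^2}.
$$

Assumption V.2 covers nondegenerate linear Gaussian models. It also covers NF-DPF models with a Gaussian initial law, a Gaussian base kernel with Lipschitz mean and fixed covariance, and $C^1$ flows that are uniformly bi-Lipschitz in their input and Lipschitz in their condition.

**Proposition V.1.** *Under Assumptions V.1 and V.2, run the filter with the proposal (3). For every $y$ and $t$,*
$$
\beta_N^{(t)}\to\beta_t,\qquad\tilde\beta_N^{(t)}\to\mathcal B(\mu_t,\beta_t)
$$
*weakly, in probability. Moreover, $\mathbb E\log\hat p\to\log p^\mu(y)$, and $\mathbb E(\log\hat p)^2\le C(1+|y|^4)$ uniformly in $N$.*

By Lemma A.2, the laws $\mathcal B(\mu,\beta)$ are dense among the laws below $\beta$ in convex order. Thus (2) is asymptotically the only restriction on the resampler.

Call $(\nu_0,\dots,\nu_{T-1})$ a *pooling sequence* if
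$$
\gamma_0=g_0\pi,\qquad\nu_t\le_{\rm cx}\gamma_t,\qquad\gamma_{t+1}=g_{t+1}\cdot\nu_tf. \tag{5}
$$
Let $V_\theta(y)$ be the supremum of $\gamma_T(1)$ over all pooling sequences. The choice $\nu_t=\gamma_t$ gives the likelihood $p_\theta(y)$. In the language of persuasion, a sender chooses a signal about the state at each step, and the dynamics act on the conditional mean of the state given that signal.

**Proposition V.2.** *Under Assumptions V.1 and V.2:*

*(a) For every $N$ and every general proposal, $\ell_N(\theta,q;y)\le\log\mathbb E\hat p\le\log V_\theta(y)$.*

*(b) If $y^1,\dots,y^K$ are records whose observations $y_t^k$ are all distinct, then*
$$
\lim_{N\to\infty}\ \sup_q\ \frac1K\sum_{k=1}^K\ell_N(\theta,q;y^k)=\frac1K\sum_{k=1}^K\log V_\theta(y^k).
$$

*(c) We have $V_\theta(y)>p_\theta(y)$ unless $x\mapsto p_\theta(y_{t+1:T}|x_t=x)$ is constant for every $t<T$.*

Both propositions are proved in Appendix B. In particular, the excess over the log-likelihood is the same in the limit for $\epsilon_N=e^{-N}$ as for $\epsilon_N=1$.

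The proposal in (b) recognizes each training observation, which is impossible with unlimited data. In that setting, let $\bar p_t=\frac1N\sum_ip_\theta(\cdot|x_{t-1}=\tilde x_{t-1}^i)$ be the filter's predictive density for $y_t$. Given $Y_{0:t}$ and the earlier particles, $\hat p_t$ has mean $\bar p_t(Y_t)$. Given $Y_{0:t-1}$, those particles are independent of $Y_t$. Jensen's inequality therefore gives
$$
\mathbb E\log\frac{p_{\theta^*}(Y_t|Y_{0:t-1})}{\hat p_t}\ \ge\ \mathbb E\,\mathrm{KL}\big(p_{\theta^*}(\cdot|Y_{0:t-1})\,\|\,\bar p_t\big)\ \ge\ 0. \tag{6}
$$
The left sides sum to $L^*-L_N(\theta,q)$, so $L_N\le L^*$. We show next that a wrong model can approach this bound, and can approach it faster than the true model.

## VI. Consequences for Parameter Learning

### A. A Gaussian model with a fixed record

*1) Setup.* Let $x_t=(u_t,v_t)\in\mathbb R^2$, $x_0\sim\mathcal N(0,I)$, and
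$$
u_t\sim\mathcal N(0,1),\qquad v_t\sim\mathcal N(u_{t-1},\theta),\qquad y_t\sim\mathcal N(v_t,r),
$$
with independent noises. The variance $r\in(0,1]$ is known, $\theta$ ranges over $[r,\infty)$, and $\theta^*=1$. The observations $y_1,y_2,\dots$ are i.i.d. $\mathcal N(0,1+\theta+r)$, so maximum likelihood is consistent.

*2) Result.*

**Proposition VI.1.** *For each $T$, let $(\theta_{N,T},q_{N,T})$ maximize $\ell_N(\theta,q;y_{0:T})$ up to an error that vanishes as $N\to\infty$. There is an absolute constant $C$ such that, almost surely,*
$$
\limsup_{T\to\infty}\ \limsup_{N\to\infty}\ \theta_{N,T}\le Cr.
$$

With an accurate sensor, the learned noise variance is thus close to zero, although its true value is one. The proof in Appendix C also shows that the limiting objective is unbounded if $r$ is learned too. Chen and Li [6] observed arbitrarily large objectives for measurement models without normalized densities. Here every density is normalized.

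### B. Linear Gaussian models with unlimited data

*1) Setup.* Let
$$
x_0\sim\mathcal N(0,\Sigma),\qquad x_t\sim\mathcal N(Ax_{t-1},Q),\qquad y_t\sim\mathcal N(Hx_t,R),
$$
where $A$ and $H$ are invertible and $R\succ0$. Only $Q\succ0$ is learned, and it is identifiable. We fix $\Sigma$ at the steady state of the true Kalman filter, so that
$$
\Sigma=APA^\top+Q^*,\qquad P=(\Sigma^{-1}+H^\top R^{-1}H)^{-1}.
$$

*2) Result.*

**Proposition VI.2.** *We have $\sup_qL_N(Q,q)\to L^*$ if*
$$
Q^*\preceq Q\preceq Q^*+APA^\top. \tag{7}
$$
*For every other $Q$, $\limsup_N\sup_qL_N(Q,q)<L^*$.*

The proof is in Appendix C. It uses proposals that are mixtures of two centered Gaussians and ignore the observations.

For the scalar coefficients used in [6], namely $A=0.9$, $H=0.5$, $R=0.1$ and $Q^*=1$, the set (7) is approximately $[1,1.245]$. For a scalar random walk with $A=H=1$, its upper endpoint is at least $\sqrt{Q^*R}$, which can exceed $Q^*$ by any factor.

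### C. A heavy-tailed model with unlimited data

Proposition VI.2 does not say which of the tied parameters an exact maximizer selects. In the next model we can determine the selection.

*1) Setup.* Fix $k\ge3$ and $\alpha\in(1,2)$. Let $s_\tau$ be the isotropic stable density on $\mathbb R^k$ with characteristic function $e^{-\tau|\omega|^\alpha}$. Let $x_t=(u_t,v_t)\in\mathbb R^{2k}$ and
$$
u_t\sim s_1,\qquad v_t\sim s_\theta(\cdot-u_{t-1}),\qquad y_t\sim s_1(\cdot-v_t),
$$
with independent noises and $\theta\in(0,\infty)$. The initial density is fixed at the true stationary density $s_1(u)s_{\theta^*+1}(v)$. The observations $y_1,\dots,y_T$ are i.i.d. with density $s_{\theta+2}$, so $\theta$ is identifiable.

*2) Result.*

**Proposition VI.3.** *Fix $\theta^*>0$, $T\ge1$ and any schedule satisfying Assumption V.1. If $(\theta_N,q_N)$ maximizes $L_N$ up to an error $o(N^{-\alpha/(k+\alpha)})$, then*
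$$
\theta_N\longrightarrow\theta^*+1.
$$
*If multinomial resampling is used instead, then $\theta_N\to\theta^*$.*

The proof in Appendix D compares two rates. Under the true model, $N$ equally weighted particles must represent the tails of $u_t$, which costs at least order $N^{-\alpha/(k+\alpha)}$. A trained proposal can instead make the resampler collapse $u_t$ to a point and let the transition noise supply the missing randomness. This costs only $O(N^{-2\alpha/(6+\alpha)})$. The trained filter predicts well, but the learned model generates observations from $s_{\theta^*+3}$ rather than $s_{\theta^*+2}$.

### D. Restoring the lower bound

The structure of the NF-DPF permits a simple correction. Suppose that $f(\cdot|x)$ is the image of $\mathcal N(Ax,Q)$ under a flow that does not depend on $x$. Multiply $w_{t+1}^i$ by the differentiable factor
$$
\kappa_i=\exp\Big(-\tfrac12\sum_j\Pi_{ij}\big|Q^{-1/2}A(x_t^j-\tilde x_t^i)\big|^2\Big).
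$$
Expanding the Gaussian exponent and using the inequality between geometric and arithmetic means gives
$$
\kappa_if(x'|\tilde x_t^i)=\prod_jf(x'|x_t^j)^{\Pi_{ij}}\le\sum_j\Pi_{ij}f(x'|x_t^j).
$$
The average of the right side over $i$ is $\beta_N^{(t)}f(x')$. Induction on $t$ yields $\mathbb E\hat p\le p_\theta(y)$ for every $N$, $\epsilon_N$ and proposal. The corrected objective is therefore a lower bound on the log-likelihood. We do not study its tightness here.

## VII. Conclusion

A universal proposal controls an optimal transport resampler up to the convex order constraint (2), even under exponentially small regularization. We identified the resulting limit of the training objective and showed that it can lead to inconsistent parameter estimates, both with a fixed record and with unlimited data.

These results concern global optimization over flows of unrestricted size, with the plan (1) solved exactly. They do not determine how far gradient descent moves toward these optima for a fixed architecture.

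## Appendix A: Optimal Transport Background and Two Lemmas

We use two published results.

- **Stability** [17, Theorems 1.3 and 1.4]. Any two probability measures on $\mathbb R^d$ have a unique Gibbs coupling. If both marginals converge weakly, the Gibbs couplings converge weakly to that of the limits. In [17] this is stated in terms of cyclical invariance, which for the quadratic cost is equivalent to our factorization.
- **Strassen's theorem** [22]. If $\nu\le_{\rm cx}\beta$ are probability measures, there are $W\sim\nu$ and $X\sim\beta$ with $\mathbb E[X|W]=W$.

**Lemma A.1.** *If $\mu_n\to\mu$ weakly and $\beta_n\to\beta$ in the Wasserstein distance $\mathcal W_1$, then $\mathcal B(\mu_n,\beta_n)\to\mathcal B(\mu,\beta)$ weakly.*

*Proof.* Let $(Z_n,X_n)$ and $(Z,X)$ follow the Gibbs couplings. Set $S_n(z)=\mathbb E[X_n|Z_n=z]$ and $S(z)=\mathbb E[X|Z=z]$. The quantity $\tau_M=\sup_n\beta_n(|x|1_{|x|>M})$ tends to zero as $M\to\infty$. For large $M$, define
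$$
S_n^M(z)=\frac{\int_{|x|\le M}x\,b_n(x)e^{\langle z,x\rangle}\beta_n(dx)}{\int_{|x|\le M}b_n(x)e^{\langle z,x\rangle}\beta_n(dx)},
$$
where $b_n$ is the factor in the Gibbs density. This map is bounded by $M$. Its Jacobian is a covariance matrix, so it is $M^2$-Lipschitz. Also,
$$
S_n(Z_n)-S_n^M(Z_n)=\mathbb E\big[(X_n-S_n^M(Z_n))1_{|X_n|>M}\,\big|\,Z_n\big],
$$
so $\|S_n-S_n^M\|_{L^1(\mu_n)}\le2\tau_M$.

By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $S_n^M$ converges locally uniformly to some $S^M$. For a continuous vector field $\chi$ with $|\chi|\le1$, we have $|\mathbb E\langle\chi(Z_n),S_n^M(Z_n)-X_n\rangle|\le2\tau_M$. Stability and uniform integrability allow passage to the limit. Taking the supremum over $\chi$ gives $\|S^M-S\|_{L^1(\mu)}\le2\tau_M$.

Hence $\limsup_n|\mu_n(\psi\circ S_n)-\mu(\psi\circ S)|\le4\tau_M$ for every bounded 1-Lipschitz $\psi$. Let $M\to\infty$. ∎

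**Lemma A.2.** *Let the probability densities $\beta_n$ have bounded second moments and converge to $\beta$ in total variation. For every $\nu\le_{\rm cx}\beta$, there are finitely supported $\mu_n$ with $\mathcal B(\mu_n,\beta_n)\to\nu$ weakly.*

*Proof.* A *soft partition* is a finite family $r=(r_1,\dots,r_m)$ of measurable functions that sum to one and are bounded below by some $\eta>0$. Define
$$
\mathcal M_r(\beta)=\sum_j\beta(r_j)\,\delta_{\beta(xr_j)/\beta(r_j)}.
$$

We first show that $\mathcal M_r(\beta)=\mathcal B(\mu,\beta)$ for some finitely supported $\mu$. Consider the multinomial logistic regression loss
$$
J(b,z)=-\sum_j\beta(r_j\log\sigma_j),\qquad\sigma_j(x)=\frac{e^{b_j+\langle z_j,x\rangle}}{\sum_le^{b_l+\langle z_l,x\rangle}},\qquad(b_1,z_1)=0.
$$
For $j\ge2$ we have $-\log\sigma_j-\log\sigma_1\ge|b_j+\langle z_j,x\rangle|$. Thus $J\ge\eta\max_j\beta(|b_j+\langle z_j,\cdot\rangle|)$. The right side is a norm because $\beta$ has a density, so $J$ has a minimizer.

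The first-order conditions give $\beta(\sigma_j)=\beta(r_j)$ and $\beta(x\sigma_j)=\beta(xr_j)$ for $j\ge2$, and hence for $j=1$ by summation. The measure $\sum_j\delta_{z_j}\otimes(\sigma_j\beta)$ is the Gibbs coupling of $\mu=\sum_j\beta(r_j)\delta_{z_j}$ and $\beta$. If some $z_j$ coincide, the corresponding $\sigma_j$ are proportional and give the same barycenter. Therefore $\mathcal B(\mu,\beta)=\mathcal M_r(\beta)$. The same argument applies to each $\beta_n$.

Next, take $(W,X)$ from Strassen's theorem and a finite partition $(A_j)$ of $\mathbb R^d$ with $\nu(A_j)>0$. Set
$$
r_j(x)=(1-\eta')\,\mathbb P(W\in A_j|X=x)+\eta'\nu(A_j).
$$
Then $\mathcal M_r(\beta)$ puts mass $\nu(A_j)$ at $(1-\eta')\mathbb E[W|W\in A_j]+\eta'\mathbb EW$. It converges to $\nu$ as the partition is refined and $\eta'\to0$. For fixed $r$, we have $\mathcal M_r(\beta_n)\to\mathcal M_r(\beta)$. A diagonal choice completes the proof. ∎

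## Appendix B: Proofs of Propositions V.1 and V.2

Constants $c,C>0$ may change from line to line and do not depend on $N$. By Jensen's inequality, Assumption V.2 implies
$$
\int|x'|^2f(x'|x)\,dx'\le C(1+|x|^2). \tag{8}
$$

**Lemma B.1.** *Under the proposal (3), let $m_t=\beta_N^{(t)}(|x|^2)$ and $\bar y=1+|y|^2$. Then $\|m_t\|_{L^2}+\|\log\hat p_t\|_{L^2}\le C\bar y$, with $C$ independent of $y$.*

*Proof.* The particles at time $t$ are i.i.d. and independent of the past. Their eighth moments are bounded, and their density satisfies $\delta\,\mathcal N(\cdot;0,I)\le q_t\le e^{CN}$. Let $D=\max_{t,i}|x_t^i|^2$, so that $\mathbb ED^4\le CN$. Resampled particles are convex combinations of particles, so
$$
m_t\le D,\qquad-\log\hat p_t\le C(N+\bar y+D). \tag{9}
$$

Let $I_t$ consist of the $\lceil N/2\rceil$ indices with the smallest $|\tilde x_{t-1}^i|$. By (2), $|\tilde x_{t-1}^i|^2\le2m_{t-1}$ for $i\in I_t$. At $t=0$, take any set of this size and put $m_{-1}=0$.

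Let $B$ be the unit ball. Given the past, the variables $1_B(x_t^i)/q_t(x_t^i)$, $i\in I_t$, are independent, have mean $|B|$, and lie in $[0,C/\delta]$. Let $G$ be the event that their sum is at least $N|B|/4$ for every $t$. Chernoff's bound gives $\mathbb P(G^c)\le Ce^{-c\sqrt N}$. On $G$, the lower bounds in Assumption V.2 give
$$
-\log\hat p_t\le C(\bar y+m_{t-1}). \tag{10}
$$

Starting from $\lambda_0$, let $\lambda_t$ be the constant $\lambda'$ associated with $\lambda_{t-1}$ in Assumption V.2. Set
$$
\Lambda_t=\log\beta_N^{(t)}(e^{\lambda_t|x|^2})\ge\lambda_tm_t,\qquad\Lambda_{-1}=0,\qquad U_t=\hat p_te^{\Lambda_t-\Lambda_{t-1}}.
$$
The importance sampling identity and (2) give
$$
\mathbb E[U_t\,|\,\text{past}]=e^{-\Lambda_{t-1}}\,\tilde\beta_N^{(t-1)}f\big(g_te^{\lambda_t|x|^2}\big)\le C.
$$
Thus $\|(\log U_t)_+\|_{L^2}\le C$. On $G$, inequality (10) yields
$$
\Lambda_t=\log U_t+\Lambda_{t-1}-\log\hat p_t\le(\log U_t)_++C(\bar y+\Lambda_{t-1}).
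$$
By induction, $\|\Lambda_t1_G\|_{L^2}\le C\bar y$. This controls $m_t$ and the negative part of $\log\hat p_t$ on $G$. On $G^c$, use (9) and the Cauchy–Schwarz inequality. The positive part of $\log\hat p_t$ is controlled by $\mathbb E\hat p_t\le\sup g$. ∎

*Proof of Proposition V.1.* We argue by induction on $t$, with all limits in probability. Suppose that $\tilde\beta_N^{(t-1)}$ converges as stated. At $t=0$, replace $\tilde\beta_N^{(t-1)}f$ by $\pi$ in what follows.

For continuous, compactly supported $\psi$, the average $\frac1N\sum_iw_t^i\psi(x_t^i)$ has conditional mean $\tilde\beta_N^{(t-1)}f(g_t\psi)$ and conditional variance at most $C/(\delta N)$. It therefore converges to $c_t\beta_t(\psi)$. By (2) and (8), for $M\ge1$,
$$
\mathbb E\frac1N\sum_iw_t^i(1+|x_t^i|)1_{|x_t^i|>M}\le\frac{C(1+\mathbb Em_{t-1})}M.
$$
With Lemma B.1, this extends the convergence to all continuous $\psi$ of linear growth. Hence $\hat p_t\to c_t$, and $\beta_N^{(t)}\to\beta_t$ in $\mathcal W_1$.

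Let $I$ be the set of indices drawn from the narrow component, and put $z^i=x_t^i/\epsilon_N$. Then $|I|/N\to1$, and the empirical law $\mu_N'$ of $(z^i)_{i\in I}$ converges weakly to $\mu_t$. By (1),
$$
\frac1{|I|}\sum_{i\in I}\sum_j\Pi_{ij}\,\delta_{(z^i,x_t^j)}
$$
is the Gibbs coupling of $\mu_N'$ and a probability measure $\beta_N'\le(N/|I|)\beta_N^{(t)}$. This domination implies that $\beta_N'\to\beta_t$ in $\mathcal W_1$.

The empirical law of $(\tilde x_t^i)_{i\in I}$ is exactly $\mathcal B(\mu_N',\beta_N')$. By Lemma A.1, applied along almost surely convergent subsequences, it converges to $\mathcal B(\mu_t,\beta_t)$. The other indices carry vanishing mass, which completes the induction. Lemma B.1 gives the moment bound and the uniform integrability of $\log\hat p$. ∎

*Proof of Proposition V.2.* (a) Define the mean measures
$$
\gamma_t=\mathbb E\big[\hat p_0\cdots\hat p_t\,\beta_N^{(t)}\big],\qquad\nu_t=\mathbb E\big[\hat p_0\cdots\hat p_t\,\tilde\beta_N^{(t)}\big]. \tag{11}
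$$
The importance sampling identity gives $\gamma_0=g_0\pi$ and $\gamma_{t+1}=g_{t+1}\cdot\nu_tf$. By (2), (8) and induction, these measures have finite second moments and $\nu_t\le_{\rm cx}\gamma_t$. Thus $\mathbb E\hat p=\gamma_T(1)\le V_\theta(y)$. The other inequality is Jensen's.

(b) Fix a record and a pooling sequence, and let $\bar\gamma_t$ and $\bar\nu_t$ be its normalized measures. We construct finitely supported $\mu_t^n$ such that the solutions $\beta_t^n$ of (4) have bounded second moments and converge to $\bar\gamma_t$ in total variation.

This holds at $t=0$. If it holds at $t$, Lemma A.2 provides $\mu_t^n$ with $\nu^n:=\mathcal B(\mu_t^n,\beta_t^n)\to\bar\nu_t$ weakly. The densities $\nu^nf$ converge pointwise to $\bar\nu_tf$, and hence in total variation by Scheffé's lemma. Their second moments are bounded by (8), because $\nu^n\le_{\rm cx}\beta_t^n$. Multiplying by the bounded positive function $g_{t+1}$ proves the claim at $t+1$, and shows that $c_{t+1}^n\to\gamma_{t+1}(1)/\gamma_t(1)$.

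It follows that $p^{\mu^n}(y)\to\gamma_T(1)$. Given $\eta>0$, we can therefore choose finitely supported measures $\mu^k=(\mu_t^k)_t$ with $\log p^{\mu^k}(y^k)\ge\log V_\theta(y^k)-\eta$.

Let $q_{k,t}$ be the density (3) built from $\mu_t^k$. Since the observations are distinct, there is a smooth partition of unity with $\chi_{k,t}(y_t^k)=1$. By Section IV-B, $q(\cdot|y)=\sum_{k,t}\chi_{k,t}(y)q_{k,t}$ is a flow proposal. Proposition V.1 gives the lower bound up to $\eta$, and (a) gives the upper bound.

(c) The function $h(x)=p_\theta(y_{t+1:T}|x_t=x)$ is bounded, and it is continuous by Scheffé's lemma. A bounded convex function on $\mathbb R^d$ is constant. So if $h$ is not constant, there are points $a,b$ with $2h(\frac{a+b}2)>h(a)+h(b)$.

Do no pooling at times other than $t$. Then $\gamma_t$ has a positive continuous density. Let $\upsilon_a$ be the uniform law on a small ball centered at $a$, and set
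$$
\nu_t=\gamma_t+c\,(2\upsilon_{(a+b)/2}-\upsilon_a-\upsilon_b).
$$
For a small common radius and small $c>0$, this measure is nonnegative and satisfies $\nu_t\le_{\rm cx}\gamma_t$. It gives $\gamma_T(1)=\nu_t(h)>\gamma_t(h)=p_\theta(y)$. ∎

## Appendix C: Proofs of Propositions VI.1 and VI.2

*Proof of Proposition VI.1.* For $t\ge1$, the conditional mean of $\hat p_t$ is an average of Gaussian densities with variance $\theta+r$. Hence, for every proposal,
$$
\ell_N(\theta,q;y)\le\log p(y_0)-\tfrac T2\log\big(2\pi(\theta+r)\big).
$$

Now take $\theta=r$. In any pooling sequence, $u$ is standard Gaussian under the normalized measure $\gamma_{t-1}$. Almost surely $y_t\ne0$, so there is a half-line on which the conditional mean of $u$ equals $y_t$. Its probability is at least $\bar\Phi(|y_t|)$, where $\bar\Phi$ is the Gaussian tail function. Replace the part of $\gamma_{t-1}$ over this half-line by a point mass at its barycenter. Doing so at every step gives
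$$
V_r(y)\ge p(y_0)\prod_{t=1}^T\frac{\bar\Phi(|y_t|)}{\sqrt{4\pi r}}.
$$
The observations are almost surely distinct. Proposition V.2(b) and the two displays imply
$$
\limsup_{N\to\infty}(\theta_{N,T}+r)\le2r\exp\Big(-\frac2T\sum_{t=1}^T\log\bar\Phi(|y_t|)\Big).
$$
The $y_t$ are i.i.d. centered Gaussians of variance at most 3, so the law of large numbers completes the proof. ∎

*Proof of Proposition VI.2.* For $\Gamma,\tilde P\succ0$, define
$$
\Delta_\Gamma(\tilde P)=\Gamma^{-1/2}\zeta(\Gamma^{1/2}\tilde P\Gamma^{1/2})\Gamma^{-1/2},\qquad\zeta(s)=\sqrt{s+1/4}-1/2.
$$
This is the unique positive definite solution $\Delta$ of $\Delta\Gamma\Delta+\Delta=\tilde P$. If $Z\sim\mathcal N(0,\Gamma)$ and $X|Z\sim\mathcal N(m+\Delta Z,\Delta)$, then $X\sim\mathcal N(m,\tilde P)$ and the coupling has Gibbs form. Therefore
$$
\mathcal B\big(\mathcal N(0,\Gamma),\mathcal N(m,\tilde P)\big)=\mathcal N\big(m,\tilde P-\Delta_\Gamma(\tilde P)\big). \tag{12}
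$$
The function $\zeta$ is operator monotone and satisfies $\zeta(cs)\le c\zeta(s)$ for $c\ge1$. So, for every $\Gamma$,
$$
c^{-1}P\preceq\tilde P\preceq cP\quad\Longrightarrow\quad c^{-1}\Delta_\Gamma(P)\preceq\Delta_\Gamma(\tilde P)\preceq c\,\Delta_\Gamma(P). \tag{13}
$$

Suppose that (7) holds. Then $D=A^{-1}(Q-Q^*)A^{-\top}$ satisfies $0\preceq D\preceq P$. For $\eta\in(0,1)$, set
$$
D_\eta=(1-\eta)D+\eta P/2,\qquad\Gamma_\eta=D_\eta^{-1}(P-D_\eta)D_\eta^{-1}\succ0,
$$
so that $\Delta_{\Gamma_\eta}(P)=D_\eta$. Use $\mu_t=\mathcal N(0,\Gamma_\eta)$ at all times. The proposal (3) is then a flow proposal $q_N$. Proposition V.1 and dominated convergence give $L_N(Q,q_N)\to\mathbb E\log p^\mu(Y)$.

By (12), the recursion (4) is a Kalman filter in which each posterior covariance $P_t$ is reduced by $\Delta_{\Gamma_\eta}(P_t)$ before prediction. We have $P_0=P$. If $P_t\to P$ as $\eta\to0$, then (13) gives $\Delta_{\Gamma_\eta}(P_t)\to D$. The next predictive covariance then tends to $A(P-D)A^\top+Q=\Sigma$, and so $P_{t+1}\to P$.

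All gains and covariances thus converge to those of the true filter. The coefficients of the quadratic polynomial $\log p^\mu$ converge to those of $\log p_{\theta^*}$, so $\mathbb E\log p^\mu(Y)\to L^*$. Since $L_N\le L^*$, the first claim follows.

Conversely, suppose that $L_N(Q,q_N)\to L^*$ along a subsequence. By (6), we may discard the terms with $t\ge2$. Jensen's inequality for $\hat p_0\hat p_1$ then gives
$$
L^*-L_N(Q,q_N)\ge\mathbb E\,\mathrm{KL}\Big(p_{\theta^*}(\cdot|Y_0)\,\Big\|\int p_Q(\cdot|x_0=x)\,\bar\nu_N^{Y_0}(dx)\Big).
$$
Here $\bar\nu_N^{y_0}$ is the normalization of $\nu_0$ in (11), and it lies below the true posterior $\mathcal N(m_0,P)$ in convex order.

By Fatou's lemma, the divergence tends to zero for some $y_0$ along a further subsequence. Along yet another subsequence, $\bar\nu_N^{y_0}$ converges weakly to a law whose covariance $P'$ satisfies $0\preceq P'\preceq P$. Pinsker's inequality identifies the limiting predictive law with the true one. Comparing covariances and canceling $H$ gives $AP'A^\top+Q=APA^\top+Q^*$, which implies (7). ∎

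## Appendix D: Proof of Proposition VI.3

Write $\tau^*=\theta^*+2$ and $p^*=s_{\tau^*}$. The true observations $Y_0,\dots,Y_T$ are i.i.d. with density $p^*$.

The stable densities are smooth and positive. By [23] and scaling,
$$
s_\tau(x)\sim c\,\tau|x|^{-k-\alpha}\ \text{ as }|x|\to\infty,\qquad s_\tau(x)\asymp(1+|x|)^{-k-\alpha}, \tag{14}
$$
uniformly for $\tau$ in compact subsets of $(0,\infty)$. Each $s_\tau$ is a Gaussian scale mixture whose mixing law has all negative moments. Differentiating this mixture shows that every derivative of $s_\tau$ is also $O((1+|x|)^{-k-\alpha})$. In particular, $\log s_\tau$ has a bounded Hessian.

**Lemma D.1.** *For every $\eta>0$ there is $c>0$ such that the following holds for all large $N$. If $\tau\ge1$, $|\tau-\tau^*|\ge\eta$ and $u_1,\dots,u_N\in\mathbb R^k$, then $\bar p=\frac1N\sum_is_\tau(\cdot-u_i)$ satisfies*
$$
\mathrm{KL}(p^*\|\bar p)\ge cN^{-\alpha/(k+\alpha)}.
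$$

*Proof.* If $\tau\ge\tau^*+\eta$, the two characteristic functions differ by at least $e^{-\tau^*}(1-e^{-\eta})$ at any unit vector. Pinsker's inequality then gives a constant lower bound.

Suppose that $\tau\le\tau^*-\eta$. Comparison with the Hellinger distance gives, for every Borel set $E$,
$$
\mathrm{KL}(p^*\|\bar p)\ge\big(\sqrt{p^*(E)}-\sqrt{\bar p(E)}\big)^2. \tag{15}
$$
Let $\rho=\Lambda N^{1/(k+\alpha)}$, where the constant $\Lambda\ge1$ is chosen below. We may assume that $\mathrm{KL}(p^*\|\bar p)\le\rho^{-\alpha}$. Put $\kappa=\eta/(3\tau^*)$. By (14), there is $\vartheta\in(0,1)$ such that, for large $\rho$,
$$
s_\tau(y-u)\le(1-2\kappa)p^*(y)\qquad\text{if }|y|\ge\rho\text{ and }|u|\le\vartheta\rho. \tag{16}
$$

Call $u_i$ *far* if $|u_i|>\vartheta\rho$, and let $n$ be the number of far points. Each far component puts at least half its mass on $\{|y|>\vartheta\rho/2\}$. Applying (15) to this set gives
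$$
n/N\le C_1\rho^{-\alpha},\qquad\text{that is,}\qquad n\le C_1\Lambda^{-k-\alpha}\rho^k,
$$
with $C_1$ independent of $\Lambda$.

Let $E$ be the annulus $\{\rho\le|y|\le2\rho\}$ with the balls of radius $b$ around the far points removed. The far components contribute at most $C_2b^{-\alpha}\rho^{-\alpha}$ to $\bar p(E)$. If $E$ retains half the volume of the annulus, then $p^*(E)\ge c_1\rho^{-\alpha}$. The constants $c_1$ and $C_2$ do not depend on $b$ or $\Lambda$.

Choose $b$ with $C_2b^{-\alpha}\le\kappa c_1$. Then choose $\Lambda$ so large that $E$ does retain half the volume. With (16), we obtain $\bar p(E)\le(1-\kappa)p^*(E)$. Now (15) gives $\mathrm{KL}(p^*\|\bar p)\ge\kappa^2c_1\rho^{-\alpha}/4$. ∎

**Lemma D.2.** *There are flow proposals $q_N$ with $L^*-L_N(\theta^*+1,q_N)\le CN^{-2\alpha/(6+\alpha)}$ for all large $N$.*

*Proof.* **Step 1: the proposal.** Write $s=s_{\theta^*+1}$, so that $s*s_1=p^*$. Set
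$$
M=N^{2/(6+\alpha)},\qquad\delta=M^2/N=M^{-1-\alpha/2}.
$$
Choose a smooth radial function $0<\chi\le1$ that equals one on $\{|u|\le M\}$, is a multiple of a Gaussian outside a compact set, and satisfies $\int_{|u|>M}(1+|u|^2)\chi s_1\le e^{-N}$. Then $Z=\int\chi s_1\ge1-CM^{-\alpha}$. Define
$$
q_N(u,v|y)=\delta\,\frac{\chi(u)s_1(u)}Z\,\frac{s(v)s_1(y-v)}{p^*(y)}+(1-\delta)\,\mathcal N\big((u,v);0,e^{-4N}I\big).
$$
By the derivative bounds above and Section IV-B, this is a flow proposal. We again call its two components broad and narrow.

Fix $t$. Let $J$ be the set of broad indices and $n=|J|$. Sums and averages over an empty $J$ are taken to be zero. The set $J$, the new particles $(u^i,v^i)$ and $Y_t$ are jointly independent of the past.

Given $J$, each $v^i$ with $i\in J$ has marginal density $s$, because $Y_t\sim p^*$. The $u^i$ with $i\in J$ are i.i.d., symmetric, and independent of $Y_t$ and of all the $v^j$. They satisfy
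$$
\mathbb E|u^i|\le C,\qquad\mathbb E|u^i|^2\le CM^{2-\alpha}. \tag{17}
$$

Let $\Psi(u)=\log(1+|u|^2)$. We have $\Psi(u)\le\min(|u|,|u|^2)$ and $\Psi(u+u')\le2\Psi(u)+2\Psi(u')$. Put $\tilde u_{-1}^i=0$, which reproduces the initial density, and define
$$
e_t=\mathbb E\frac1N\sum_i\Psi(\tilde u_t^i),\qquad\rho_i=\frac{s(v^i-\tilde u_{t-1}^i)}{s(v^i)}.
$$
Given the past and $J$, for $i\in J$,
$$
\mathbb E\rho_i=1,\qquad|\log\rho_i|\le C\big(1+\Psi(\tilde u_{t-1}^i)\big),\qquad-\mathbb E\log\rho_i\le C\Psi(\tilde u_{t-1}^i). \tag{18}
$$
The second bound follows from (14), and it implies the third when $|\tilde u_{t-1}^i|>1$. For $|\tilde u_{t-1}^i|\le1$, the third follows from Taylor's formula, the bounded Hessian of $\log s$, and $\int\nabla s=0$.

**Step 2: a good event.** Call a quantity *negligible* if it is $O(N^{-m})$ for every $m$. Let $G$ be the event on which:

- $M^2/2\le n\le2M^2$, $|Y_t|\le e^{\sqrt N}$, and $|\tilde u_{t-1}^i|\le M$ for all $i$;
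- every broad particle has $e^{-N}\le|u^i|\le M$ and $|v^i|\le e^{\sqrt N}$;
- every narrow particle has norm at most $\sqrt Ne^{-2N}$.

Tail bounds and a union bound show that $\mathbb P(G^c)$ is negligible. For the condition on $\tilde u_{t-1}^i$, recall that these points are convex combinations of the previous particles.

The variables $\log\hat p_t$, $\log p^*(Y_t)$, $n$, $\frac1n\sum_J\log\rho_i$ and $\Psi(\tilde u_t^i)$ have second moments bounded by a power of $N$. This follows from (14), (18), $\hat p_t\ge w_t^1/N$, $\mathbb E\hat p_t\le\sup s_1$ and $\Psi(\tilde u_t^i)\le\max_j\Psi(u^j)$. By the Cauchy–Schwarz inequality, their expectations over $G^c$ are negligible.

On $G$, the model densities and the broad density are $e^{O(\sqrt N)}$ at all particles, as are their reciprocals. The narrow density is at least $e^{2N}$ at narrow particles and at most $e^{4kN}\exp(-e^{2N}/2)$ at broad ones. Hence
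$$
w_t^i=\big(1+O(e^{-N})\big)\frac{Zp^*(Y_t)}\delta\rho_i\quad(i\in J),\qquad w_t^i=O(e^{-2N})\quad(i\notin J). \tag{19}
$$

**Step 3: the likelihood.** On $G$, (19) and Jensen's inequality give
$$
\log\frac{\hat p_t}{p^*(Y_t)}\ge\log Z+\log\frac n{M^2}+\frac1n\sum_{i\in J}\log\rho_i-O(e^{-N}).
$$
The variable $n/M^2$ has mean one and variance at most $M^{-2}$, and $\log x\ge(x-1)-(x-1)^2$ for $x\ge1/2$. Given $n$, the set $J$ is uniformly distributed and independent of the past. Taking expectations and using (18), we obtain
$$
\mathbb E\log\frac{p^*(Y_t)}{\hat p_t}\le C(M^{-\alpha}+e_{t-1}). \tag{20}
$$

**Step 4: collapse under resampling.** On $G$, for narrow indices $i,i'$ and any $j$, Assumption V.1 gives $|\langle x_t^i-x_t^{i'},x_t^j\rangle|/\epsilon_N\le e^{-N/2}$. By (1), the narrow rows of $\Pi$ agree up to factors $1+O(e^{-N/2})$. The corresponding points $\tilde u_t^i$ therefore agree up to $O(Me^{-N/2})$.

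Let $\omega_i=\rho_i/\sum_{j\in J}\rho_j$ and $\bar u=\sum_{i\in J}\omega_iu^i$. Resampling preserves the weighted mean, so (19) gives $\frac1N\sum_i\tilde u_t^i=\bar u+O(Me^{-N})$. At most $2\delta N$ rows are broad, and each has $|\tilde u_t^i|\le M$. Every narrow row thus satisfies $|\tilde u_t^i|\le2|\bar u|+5\delta M$. Consequently,
$$
e_t\le C\big(\mathbb E\Psi(\bar u)+\delta^2M^2+\delta\log M\big)\le C\big(\mathbb E\Psi(\bar u)+M^{-\alpha}\big), \tag{21}
$$
where the last step uses $\delta^2M^2=M^{-\alpha}$ and $\alpha<2$.

**Step 5: the location of the collapsed particles.** Let $J'=\{i\in J:|\tilde u_{t-1}^i|>1\}$ and $\varphi=|J'|/n$, so that $\mathbb E\varphi\le e_{t-1}/\log2$. The event $E=\{n\ge M^2/2,\ \varphi\le1/2\}$ is determined by $J$ and the past, and $\mathbb P(E^c)\le C(M^{-2}+e_{t-1})$.

By (18), the $\rho_i$ with $i\in J\setminus J'$ are bounded above and away from zero. Hence, on $E$, $\omega_i\le C\rho_i/n$ for all $i\in J$. The $u^i$ are centered and independent of these weights, so (17) and (18) give
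$$
\mathbb E\Big[\Big|\sum_{J\setminus J'}\omega_iu^i\Big|^21_E\Big]\le CM^{-\alpha},\qquad
\mathbb E\Big[\Big|\sum_{J'}\omega_iu^i\Big|1_E\Big]\le C\,\mathbb E\varphi,\qquad
\mathbb E\big[|\bar u|1_{E^c}\big]\le C\,\mathbb P(E^c).
$$
The properties of $\Psi$ now yield $\mathbb E\Psi(\bar u)\le C(M^{-\alpha}+e_{t-1})$.

Since $e_{-1}=0$, induction with (21) gives $e_t\le CM^{-\alpha}$ for $t\le T$. Summing (20) over $t$ proves the lemma. ∎

*Proof of Proposition VI.3.* Under $\theta$, the filter's predictive density at time 1 is $\frac1N\sum_is_{\theta+1}(\cdot-\tilde u_0^i)$. By (6) and Lemma D.1, for every $\eta>0$ and all large $N$,
$$
L^*-L_N(\theta,q)\ge c_\eta N^{-\alpha/(k+\alpha)}\qquad\text{whenever }|\theta-\theta^*-1|\ge\eta,
$$
uniformly over all general proposals. Since $k\ge3$, we have $2\alpha/(6+\alpha)>\alpha/(k+\alpha)$. Lemma D.2 therefore gives $L^*-L_N(\theta_N,q_N)=o(N^{-\alpha/(k+\alpha)})$ for the given approximate maximizers. Hence $\theta_N\to\theta^*+1$.

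With multinomial resampling, $\hat p$ is unbiased [1], so
$$
L_N(\theta,q)\le L^*-T\,\mathrm{KL}(p^*\|s_{\theta+2}).
$$
Consider the bootstrap filter at $\theta^*$. Its weights are bounded, so $\hat p_t\to p^*(Y_t)$ in probability [1]. The weights do not depend on the current $u$-coordinates, so each $v_t^i$ has density $s_{\theta^*+1}$. By Jensen's inequality,
$$
-\log\sup s_1\le-\log\hat p_t\le-\frac1N\sum_i\log s_1(Y_t-v_t^i),
$$
and the right side is bounded in $L^2$ by (14). The objective of this filter thus converges to $L^*$.

It remains to obtain the same limit with a flow proposal. Take $q(u,v)=s_1(u)s_1(v)$ at $\theta^*$, and define the weights by the same formula. They still do not depend on the current $u$-coordinates, so each ancestor $\tilde u_{t-1}^i$ has density $s_1$. Each weight therefore has a fixed law, given $Y_t$, with mean $p^*(Y_t)$. Its logarithm is square integrable by (14).

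By induction on $t$, we show that $\hat p_t\to p^*(Y_t)$ in probability. At $t=0$ this is the law of large numbers. If it holds at $t-1$, then $\max_i\tilde w_{t-1}^i\to0$ in probability, because identically distributed integrable weights satisfy $\max_iw_{t-1}^i/N\to0$. Two given particles then share an ancestor with vanishing probability. When their ancestors differ, their weights are independent given $Y_t$. Truncation and Chebyshev's inequality give the claim at $t$.

Finally, $-\log\hat p_t\le-\frac1N\sum_i\log w_t^i$ and $\mathbb E\hat p_t\le\sup s_1$ give uniform integrability. Hence $\sup_{\theta,q}L_N\to L^*$ for every admissible proposal class. It follows that $\mathrm{KL}(p^*\|s_{\theta_N+2})\to0$, and comparing characteristic functions gives $\theta_N\to\theta^*$. ∎
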